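# Multiscale Gaussian Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *multiscale Gaussian policy gradients* (MGPG), which learn both the mean and the covariance of a Gaussian policy from the action gradients of a changing critic. The critics can be any sequence of bounded quadrics fixed in advance, with indefinite Hessians that need not commute. We prove that MGPG has regret $\tilde O(\sqrt T)$ against the *globally* best action in the unit ball of $\mathbb R^d$, while storing $\tilde O(d)$ numbers and evaluating three gradients per step. This regret is optimal up to logarithms, as is our bound against moving comparators. Comparable guarantees were known only for concave critics, where the covariance is not needed, and for critics with no linear term, where the mean is not needed. The proof rests on a *concavification theorem*: a low-rank covariance can be learned so that the objective faced by the mean is nearly concave along every sufficiently regular path. As a consequence, we obtain global optimality in finite-horizon MDPs with quadric rewards and transitions.

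## 1 Introduction

Policy gradient methods for continuous actions often pair a Gaussian *actor* with a differentiable *critic*. Deterministic policy gradients (Silver et al. 2014) move the mean along the action gradient and leave the noise to the designer. Ciosek and Whiteson (2018) observed that, for a quadric critic, the covariance also has a closed-form gradient, governed by the Hessian. Their *Gaussian policy gradients* (GPG) place noise in directions of positive curvature, with the aim of escaping poor stationary points.

The argument for this rule holds the Hessian fixed and treats the covariance separately from the mean. During learning, however, the critic keeps changing, and with bounded actions the mean and the noise draw on one budget. This leaves a basic question. Can an actor that sees only a few action gradients use its covariance to match the globally best action, even though the critics are not concave?

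The difficulty is computational. The objective is linear in the first two moments of the policy, so matrix mirror descent attains regret $\tilde O(\sqrt T)$. But it needs the whole Hessian, $d^2$ memory and a spectral computation at each step. Methods as cheap as a gradient step are known in two special cases. For concave critics, gradient ascent on the mean suffices (Zinkevich 2003). For critics with no linear term, the problem is online PCA, for which nearly optimal regret in linear memory was obtained very recently (arXiv:2612.21107).

In this paper, we solve the general case, which is the online version of the *trust-region problem*. To our knowledge, no method with near-linear memory was previously known to have sublinear regret for it.

We make two contributions. First, we show how to learn a covariance that cancels the positive curvature of the critics along all regular paths at once (Theorem 2). Second, we pair it with a mean update whose gains pay for the irregularity of its own path. The result is nearly optimal regret against both fixed and moving comparators (Theorem 1).

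## 2 Background

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. There are $T=2^L$ rounds, with $L\ge1$. The critic in round $t$ is
$$Q_t(a)=a^\top A_ta+b_t^\top a+c_t,\qquad A_t=A_t^\top,\quad \|A_t\|\le1,\quad |b_t|\le1. \tag{1}$$
The sequence is arbitrary but *oblivious*, i.e., independent of the actor's random choices.

In each round the actor chooses a policy $\mathcal N(\mu_t,\Sigma_t)$ with $|\mu_t|^2+\operatorname{tr}\Sigma_t\le1$ and earns
$$V_t=\mathbb E_a[Q_t(a)]=Q_t(\mu_t)+\operatorname{tr}(A_t\Sigma_t).$$
It may then evaluate $\nabla Q_t$ at points of $\mathbb B$. This gives $b_t=\nabla Q_t(0)$ and products $A_tx=(\nabla Q_t(x)-b_t)/2$. The *regret* against $u_1,\dots,u_T\in\mathbb B$ is $\sum_t(Q_t(u_t)-V_t)$. We count memory in real numbers and time in arithmetic operations.

If actions must lie in $\mathbb B$, the Gaussian can be replaced by a *bounded version* with the same value. Write $\Sigma=\sum_i\sigma_iw_iw_i^\top$ with unit vectors $w_i$ and $\sigma_i>0$. With probability $\sigma_i/(1-|\mu|^2)$, play an endpoint $\mu+s_\pm w_i$ of the chord through $\mu$ in direction $w_i$, weighting the two endpoints so that the mean is $\mu$. With the remaining probability, play $\mu$. The variance along the chord is $-s_+s_-=1-|\mu|^2$, so the first two moments are unchanged.

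We measure the regularity of a path at all time scales. The *dyadic intervals* are obtained by repeatedly halving $\{1,\dots,T\}$. For such an interval $I$, let $\mathcal D(I)$ be its dyadic subintervals, including $I$ and the singletons. Let $\bar v_J$ be the average of a sequence $v$ over $J$. The *energy* of $v$ on $I$ is
$$\mathcal E_I(v)=\sum_{J\in\mathcal D(I)}\operatorname{Var}_J(v),\qquad \operatorname{Var}_J(v)=\frac1{2|J|^2}\sum_{s,t\in J}|v_s-v_t|^2 .$$
We omit $I$ when it is the whole horizon. The square root of the energy is a seminorm, and applying a $c$-Lipschitz map to $v$ multiplies the energy by at most $c^2$.

A path in $\mathbb B$ has $\mathcal E(u)\le T-1$ and $\mathcal E(u)\le L\sum_t|u_{t+1}-u_t|$. The energy can be far smaller than the path length. A random walk on a circle with steps $T^{-1/2}$ has length about $\sqrt T$ but expected energy $O(L)$.

We also use *Hedge*. Given $m$ experts with gains in $[-B,B]$ over $n$ rounds, it deterministically chooses mixtures whose total gain is within $B\sqrt{2n\log m}$ of the best expert's (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

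Throughout, $\delta\in(0,1/2]$ is a failure probability, $\iota=\log(4dT/\delta)$, and $C$ denotes absolute constants.

## 3 Multiscale Gaussian Policy Gradients

Suppose the budget left by a mean $x\in\mathbb B$ is spent on the covariance $(1-|x|^2)X_t$, where $X_t\succeq0$ and $\operatorname{tr}X_t\le1$. With $g_t=\operatorname{tr}(A_tX_t)$, this policy has value
$$q_t(x)=Q_t(x)+(1-|x|^2)g_t. \tag{2}$$
The quadratic part of $q_t$ is $A_t-g_t\,\mathrm{Id}$, so good exploration removes curvature from the problem faced by the mean. No actor can make each $q_t$ concave, because $X_t$ is chosen before $A_t$ is seen. MGPG instead makes their sum nearly concave along paths of low energy.

### 3.1 Building Blocks

Fix a dyadic interval $I$ of length $n=2^\ell$. Sums over $J$ range over $\mathcal D(I)$, and sums over $t$ range over $I$. The three lemmas below are proved in the supplement.

A family $y=(y_J)$ *represents* $v$ if $v_t=\sum_{J\ni t}y_J$ for all $t\in I$. For such a family and a sequence $r$, define
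$$|y|_\circ^2=\sum_{J\ne I}|y_J|^2,\qquad \|r\|_*^2=\sum_J\Big|\sum_{t\in J}r_t\Big|^2,\qquad (Kr)_t=\sum_{J\ni t}\ \sum_{i\in J,\ i<t}r_i .$$
The value $(Kr)_t$ depends only on the past and can be maintained with $\ell+1$ running sums.

**Lemma 1 (Energy).** *The following hold for scalar or vector sequences on $I$.*

*(a) Every $v$ has a representation with $y_I=\bar v_I$ and $|y|_\circ^2\le2\mathcal E_I(v)$.*

*(b) Every representation of $v$ satisfies $\mathcal E_I(v)\le6|y|_\circ^2$.*

*(c) $\big|\sum_tr_t^\top v_t\big|\le\|r\|_*\big(|\bar v_I|^2+2\mathcal E_I(v)\big)^{1/2}$.*

*(d) $2\sum_tr_t^\top(Kr)_t=\|r\|_*^2-(\ell+1)\sum_t|r_t|^2$, and $\mathcal E_I(Kr)\le6\ell^2\|r\|_*^2$.*

A *gate* decides how much of a proposed change to accept before the advantage $e_t$ of that change is known. Up to small remainders, it accepts only gains and rejects only losses.

**Lemma 2 (Gate).** *There is a deterministic rule, using $O(L)$ memory and time per round, that chooses $p_t\in[0,1]$ before seeing $e_t\in[-B,B]$ and guarantees*
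$$p_te_t=s_t+r_t,\qquad(1-p_t)e_t=-\tilde s_t+\tilde r_t,$$
*where $s_t,\tilde s_t\ge0$ and $\|r\|_*,\|\tilde r\|_*\le2B\sqrt{n(\ell+1)}$.*

The last component, EIGEN, is an online PCA routine for real symmetric $D\times D$ matrices $G_t$ with $\|G_t\|\le B$. It makes $m=\lceil288(L+8)\log(T/\delta)\rceil$ independent *runs* of Oja's (1982) update. Each run starts from a uniformly random $w\in\{\pm1\}^D$ and draws a single step size $z$ uniformly from the complex half-disc
$$\operatorname{Re}z>0,\qquad |z|<2\sqrt{\log(2D)/n}.$$
In round $t$, the run proposes $\operatorname{Re}(ww^*)/|w|^2$, gains $w^*G_tw/|w|^2$, and updates $w\leftarrow w+zG_tw/B$. EIGEN outputs the Hedge mixture $Z_t$ of the proposals, so $Z_t\succeq0$ and $\operatorname{tr}Z_t=1$.

**Lemma 3 (Eigenvector Learning).** *For any fixed sequence $(G_t)$, each run gains at least $\lambda_{\max}(\sum_tG_t)-4B\sqrt{n\log(2D)}$ with probability at least $1/(288(L+8))$. Hence, with probability at least $1-\delta/T$,*
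$$\lambda_{\max}\Big(\sum_tG_t\Big)-\sum_t\operatorname{tr}(G_tZ_t)\le4B\sqrt{n\log(2D)}+B\sqrt{2n\log m}.$$

Choose an absolute constant $C_0\ge1$ such that $R_\ell=C_0\sqrt{2^\ell\iota}$ is at least the bounds in Lemmas 2 and 3 whenever $B=2$ and $D\le2dT$. Set
$$\Lambda_\ell=50R_\ell,\qquad\eta_\ell=\frac1{7680L^3\Lambda_\ell}.$$

### 3.2 Main Algorithm

MGPG has levels $\ell=1,\dots,L$. Level $\ell$ restarts, with fresh randomness, on every dyadic interval $I$ of length $2^\ell$. It corrects the matrix $X_t^{\ell-1}$ supplied by the level below, starting from $X_t^0=0$. We write $g_t^\ell=\operatorname{tr}(A_tX_t^\ell)$.

To let EIGEN search over paths, we give it vectors $x$ with one block $x_J\in\mathbb R^d$ for each $J\in\mathcal D(I)$. Thus $D=(2^{\ell+1}-1)d$. Define
$$\Phi_tx=\gamma^{-1/2}\Big(x_I+\frac1{\sqrt{20L}}\sum_{J\ni t,\ J\ne I}x_J\Big),\qquad\gamma=1+\frac\ell{20L}\le1.05,$$
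so that $\Phi_t\Phi_t^\top=\mathrm{Id}$.

> **Algorithm 1: Covariance at level $\ell$.** Keep one copy of EIGEN and two gates, all with $B=2$. In round $t\in I$:
>
> 1. Get $Z_t$ from EIGEN and set $Y_t=\Phi_tZ_t\Phi_t^\top$.
> 2. Get $p_t$ and $p_t'$ from the two gates, and set
> $$X_t^\ell=p_t'\big(p_tY_t+(1-p_t\operatorname{tr}Y_t)X_t^{\ell-1}\big).$$
> 3. After acting, give $G_t=\Phi_t^\top(A_t-g_t^{\ell-1}\mathrm{Id})\Phi_t$ to EIGEN.
> 4. Give $e_t=\operatorname{tr}(G_tZ_t)$ to the first gate and $e_t'=g_t^{\ell-1}+p_te_t$ to the second.

Since $Y_t\succeq0$ and $\operatorname{tr}Y_t\le1$, induction gives $X_t^\ell\succeq0$ and $\operatorname{tr}X_t^\ell\le1$. All inputs therefore respect the bound $B=2$, and
$$g_t^\ell=p_t'e_t'=p_t'(g_t^{\ell-1}+p_te_t). \tag{3}$$

> **Algorithm 2: Mean at level $\ell$.** In round $t\in I$:
>
> 1. Set $\nu_t=\eta_\ell(Kf)_t$ and $\mu_t^\ell=\nu_t/\max(1,|\nu_t|)$.
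> 2. Propose the policy $\mathcal N\big(\mu_t^\ell,(1-|\mu_t^\ell|^2)X_t^\ell\big)$.
> 3. After acting, compute the gradient $h_t=\nabla Q_t(\mu_t^\ell)-2g_t^\ell\mu_t^\ell$ of (2).
> 4. Set $f_t=h_t$ if $|\nu_t|\le1$, and $f_t=h_t-\max(0,h_t^\top\mu_t^\ell)\,\mu_t^\ell$ otherwise.

MGPG runs Hedge over the $L$ proposals, using their values minus $c_t$ as gains. It plays the Gaussian with the same first two moments as the mixture. This policy is feasible and has the same value as the mixture.

The large dimension $D$ does not affect the cost. In round $t$, a run reads and changes only the blocks with $J\ni t$. We draw block $J$ when $J$ begins and discard it when $J$ ends. The norm $|w|^2$, initially $D$, is updated as a scalar. Each run thus stores $O(dL)$ numbers and needs $A_t$ applied only to the real and imaginary parts of $\Phi_tw$. The covariance is kept as a weighted sum of outer products of these vectors and of the vectors $\mu_t^\ell-\mu_t$.

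### 3.3 Relationship to Other Methods

For a single known critic, taking $g=\max(0,\lambda_{\max}(A))$ in (2) gives the known convex reformulation of the trust-region problem (Ho-Nguyen and Kılınç-Karzan 2017; Wang and Xia 2017). Theorem 2 is an online counterpart. Earlier online methods for general quadrics work with $d^2$ quadratic features (Ben-Tal et al. 2015; Chatterji, Pacchiano and Bartlett 2019).

When $b_t=0$, matrix multiplicative weights and its sketches have optimal or nearly optimal regret, but they keep the cumulative matrix (Warmuth and Kuzmin 2012; Allen-Zhu and Li 2017; Carmon et al. 2019). The covariance gradient step behind GPG is Oja's update, whose adversarial behaviour was raised as a question by Garber (2019). A fixed step size can incur linear regret (arXiv:2612.14446), whereas a random one is nearly optimal (arXiv:2612.21107).

Lemma 3 is a high-probability variant of that last result and serves only as a tool. We prove it for completeness, using complex interpolation of matrix products in the spirit of Sutter, Berta and Tomamichel (2017), and a doubling argument of the kind used for nodal sets (Nazarov, Polterovich and Sodin 2005).

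Homogenising the critic does not reduce our problem to online PCA. The moment matrix of $(1,a)$ must satisfy a second constraint, whose multiplier depends on the actor's own iterates and so breaks obliviousness. In MGPG, information passes only upwards between levels, so each copy of EIGEN faces an oblivious sequence.

Several other ingredients are borrowed. The gate is an instance of defensive forecasting (Vovk, Takemura and Shafer 2005). Multiscale features have been used for dynamic regret with convex losses (Zhang, Cutkosky and Paschalidis 2023). Cascades of learners appear in online boosting (Beygelzimer et al. 2015). Step 4 of Algorithm 2 is the constraint reduction of Cutkosky (2020).

## 4 Analysis

We first state the main result. We then prove the concavification theorem, deduce the main result from it, and give two corollaries.

### 4.1 Global Regret Theorem

**Theorem 1 (Global Regret).** *For every sequence of critics satisfying (1), with probability at least $1-\delta$, simultaneously for all $u_1,\dots,u_T\in\mathbb B$,*
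$$\sum_{t=1}^T\big(Q_t(u_t)-V_t\big)\le CL^3\sqrt{T\,(1+\mathcal E(u))\,\iota}. \tag{4}$$
*MGPG uses $O(dL^3\log(T/\delta))$ memory and time per round, and $O(L^2\log(T/\delta))$ gradient evaluations per round. A subsampled version uses at most three evaluations per round and satisfies (4) with an extra factor $O(L^2\log(T/\delta))$.*

A fixed comparator has $\mathcal E(u)=0$, so the regret against the global maximiser of $\sum_tQ_t$ is $\tilde O(\sqrt T)$. For a comparator of path length $P$, the bound is $\tilde O(\sqrt{T(1+P)})$, which is the optimal rate even for concave critics (Zhang, Lu and Zhou 2018).

The dependence on $T$ and $\mathcal E$ is optimal up to logarithms, regardless of computation. Take $d=1$ and $Q_t(a)=b_ta$ with independent random signs $b_t$. Split time into $k$ equal dyadic blocks, and let $u$ be the sign of the sum of the $b_t$ on each block. Then $1+\mathcal E(u)\le k$. Every actor earns zero in expectation, while $u$ earns at least $\sqrt{Tk/2}$ by Khintchine's inequality.

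### 4.2 Concavification by Exploration

**Theorem 2 (Concavification).** *With probability at least $1-\delta$, the following hold for every $0\le\ell\le L$ and every dyadic $I$ of length $2^\ell$. For all $v:I\to\mathbb R^d$,*
$$\sum_{t\in I}v_t^\top(A_t-g_t^\ell\,\mathrm{Id})v_t\le\Lambda_\ell\big(|\bar v_I|^2+160L\,\mathcal E_I(v)\big). \tag{5}$$
*For all $\omega:I\to[0,\infty)$,*
$$-\sum_{t\in I}\omega_tg_t^\ell\le R_\ell\big(\bar\omega_I^2+2\mathcal E_I(\omega)\big)^{1/2}. \tag{6}$$

The bounds are uniform over paths, so they apply to paths that depend on the actor's randomness.

*Proof.* The matrices given to EIGEN at level $\ell$ depend only on the critics and on the randomness of lower levels. We can therefore apply Lemma 3 conditionally on those levels. There are $T-1$ copies of EIGEN, so with probability at least $1-\delta$ each has regret at most its $R_\ell$. The rest of the proof is deterministic on this event.

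For $\ell=0$, (6) is trivial. For $\ell\ge1$, mark the sequences of the second gate with primes. By (3) and Lemma 2, $g_t^\ell=s_t'+r_t'\ge r_t'$. Lemma 1(c) then gives (6).

For (5), we show by induction on $\ell$ that, whenever $y$ represents $v$,
$$\sum_{t\in I}v_t^\top(A_t-g_t^\ell\,\mathrm{Id})v_t\le\Lambda_\ell W,\qquad W=|y_I|^2+80L|y|_\circ^2. \tag{7}$$
This implies (5) by Lemma 1(a). It holds for $\ell=0$ because $g_t^0=0$ and $\|A_t\|\le1\le\Lambda_0$. Now let $\ell\ge1$, and abbreviate $\Lambda=\Lambda_{\ell-1}$, $R=R_\ell$ and $g_t=g_t^{\ell-1}$.

*Step 1: the curvature left by the lower level.* Let $I_1,I_2$ be the halves of $I$. On $I_j$, the path $v$ has a representation with root coefficient $y_I+y_{I_j}$ and the same deeper coefficients. Apply (7) on both halves and use $|y_I+y_{I_j}|^2\le2|y_I|^2+2|y_{I_j}|^2$. This gives
$$\sum_tv_t^\top(A_t-g_t\mathrm{Id})v_t\le4\Lambda\big(|y_I|^2+20L|y|_\circ^2\big).$$
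Put $x_I=y_I$ and $x_J=\sqrt{20L}\,y_J$ for $J\ne I$. Then $v_t=\sqrt\gamma\,\Phi_tx$, and the last display reads $\gamma\,x^\top(\sum_tG_t)x\le4\Lambda|x|^2$. Since $x$ is arbitrary, the number $\lambda=\gamma\max\{0,\lambda_{\max}(\sum_tG_t)\}$ satisfies
$$\lambda\le4\Lambda,\qquad\sum_tv_t^\top(A_t-g_t\mathrm{Id})v_t\le\lambda\big(|y_I|^2+20L|y|_\circ^2\big). \tag{8}$$

*Step 2: the new level earns almost $\lambda$.* By Lemma 2, $e_t\le s_t+r_t+\tilde r_t$. The sums of $r$ and $\tilde r$ over $I$ are at most $R$ each, and $\sum_te_t\ge\lambda_{\max}(\sum_tG_t)-R$. Since $s_t\ge0$,
$$\sum_ts_t\ge S:=\max\{0,\lambda/\gamma-3R\},\qquad\text{where }S\le4\Lambda.$$
Moreover, (3) and Lemma 2 give
$$g_t^\ell=g_t+p_te_t-(1-p_t')e_t'\ge g_t+s_t+r_t-\tilde r_t'. \tag{9}$$

*Step 3: a regular path cannot avoid these earnings.* By Cauchy–Schwarz, $|v_t-y_I|^2\le L|y|_\circ^2$. Using $|a+b|^2\ge\frac45|a|^2-4|b|^2$, we get
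$$\sum_ts_t|v_t|^2\ge S\min_t|v_t|^2\ge S\Big(\tfrac45|y_I|^2-4L|y|_\circ^2\Big). \tag{10}$$

*Step 4: the remainders.* Let $\omega_t=|v_t|^2$. Cauchy–Schwarz gives $\omega_t\le(1+\ell/(80L))W\le1.02W$. The map $a\mapsto|a|^2$ is $2\sqrt{1.02W}$-Lipschitz on the ball of radius $\sqrt{1.02W}$. Hence, by Lemma 1(b),
$$\mathcal E_I(\omega)\le4.08W\cdot6|y|_\circ^2\le0.31W^2.$$
It follows that $\bar\omega_I^2+2\mathcal E_I(\omega)\le4W^2$, and Lemma 1(c) yields
$$\Big|\sum_t(r_t-\tilde r_t')|v_t|^2\Big|\le4RW. \tag{11}$$

*Step 5: closing the induction.* By (8)–(11), the left side of (7) is at most
$$\big(\lambda-\tfrac45S\big)|y_I|^2+(20\lambda+4S)L|y|_\circ^2+4RW.$$
The first coefficient is at most $\lambda(1-0.8/1.05)+3R\le\Lambda+3R$. The second is at most $96L\Lambda=1.2\Lambda\cdot80L$. The total is therefore at most $(1.2\Lambda+7R)W$. Since $\Lambda=50R/\sqrt2\ge35R$, this is at most $1.4\Lambda W\le\Lambda_\ell W$. ∎

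### 4.3 Regret of the Mean

We apply (5) to the difference between the comparator and the mean. This incurs a charge proportional to the energy of the mean. The operator $K$ supplies a negative term that cancels the charge.

*Proof of Theorem 1.* Work on the event of Theorem 2. Fix a level $\ell\ge1$ and an interval $I$ of length $n=2^\ell$, and drop the level from the notation. The proposal of this level has value $q_t(\mu_t)$. With $v_t=u_t-\mu_t$, expanding the quadric (2) gives the identity
$$Q_t(u_t)-q_t(\mu_t)=h_t^\top v_t+v_t^\top(A_t-g_t\mathrm{Id})v_t-(1-|u_t|^2)g_t. \tag{12}$$
We bound the sum of each term over $I$.

For the first term, we claim that $h_t^\top(u_t-\mu_t)\le f_t^\top(u_t-\nu_t)$. This is an equality if $|\nu_t|\le1$. Otherwise $|\mu_t|=1$, and both $h_t-f_t$ and $\nu_t-\mu_t$ are nonnegative multiples of $\mu_t$. The claim then follows from $\mu_t^\top(u_t-\mu_t)\le0$ and $f_t^\top\mu_t\le0$. Also $|f_t|\le|h_t|\le5$. By Lemma 1(c) and (d),
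$$
\begin{aligned}
\sum_th_t^\top v_t&\le\|f\|_*\sqrt{1+2\mathcal E_I(u)}-\frac\eta2\|f\|_*^2+25\eta Ln\\
&\le\frac{1+2\mathcal E_I(u)}\eta-\frac\eta4\|f\|_*^2+25\eta Ln.
\end{aligned}\tag{13}
$$

For the second term, projection onto $\mathbb B$ is 1-Lipschitz, so Lemma 1(d) gives $\mathcal E_I(\mu)\le\mathcal E_I(\nu)\le6\eta^2L^2\|f\|_*^2$. We also have $\mathcal E_I(v)\le2\mathcal E_I(u)+2\mathcal E_I(\mu)$ and $|\bar v_I|\le2$. By (5),
$$\sum_tv_t^\top(A_t-g_t\mathrm{Id})v_t\le\Lambda\big(4+320L\,\mathcal E_I(u)\big)+1920L^3\Lambda\eta^2\|f\|_*^2. \tag{14}$$
By the choice of $\eta$, the last term equals $\frac\eta4\|f\|_*^2$ and cancels the negative term in (13).

For the third term, the map $u\mapsto1-|u|^2$ is nonnegative and 2-Lipschitz on $\mathbb B$. By (6), the sum of this term is at most $R\sqrt{1+8\mathcal E_I(u)}$.

Adding the three bounds, the regret of this level on $I$ is at most $CL^3\sqrt{n\iota}\,(1+\mathcal E_I(u))$. The energies of the $T/n$ disjoint intervals sum to at most $\mathcal E(u)$. The total regret of the level is therefore at most
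$$CL^3\sqrt\iota\,\big(T/\sqrt n+\sqrt n\,\mathcal E(u)\big).$$
Since $1\le T/(1+\mathcal E(u))\le T$, some level has $n$ between $T/(1+\mathcal E(u))$ and twice that number. This level satisfies (4), and the final Hedge adds at most $2\sqrt{2T\log L}$.

The costs follow from Section 3.2, as there are $Lm$ runs and $L$ means at any time. The subsampled version is analysed in the supplement. ∎

### 4.4 Arbitrary Critics

A smooth critic can be replaced by its second-order Taylor polynomial, whose gradients are available from Hessian-vector products.

**Corollary 1 (Smooth Critics).** *Suppose each $Q_t$ has a $\beta$-Lipschitz Hessian on $\mathbb B$, and its second-order Taylor polynomial at $0$ satisfies (1). Run MGPG on these polynomials and play the bounded version of its policy. Then (4) holds for the true critics with $\beta T/3$ added to the right side.*

*Proof.* The Taylor error is at most $\beta/6$ on $\mathbb B$, which contains both the comparator and the actions played. ∎

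If $\mathbb B$ represents a trust region of radius $\epsilon$, then $\beta$ scales as $\epsilon^3$. One should not expect a polynomial-time method to remove this error in general, since maximising a cubic form on the ball is NP-hard (Nesterov 2003).

### 4.5 Markov Decision Processes

Consider an MDP with finitely many states, horizon $H$ and action set $\mathbb B$. Call it *quadric* if its transition probabilities and rewards are polynomials of degree at most two in the action. Rewards lie in $[0,1]$ and may change between episodes according to a sequence fixed in advance. Let $J_t(\pi)$ be the expected return of $\pi$ in episode $t$.

For each step $k$ and state $s$, run an independent copy of MGPG with $\delta=1/T$. The bounded versions of their policies form the policy $\pi_t$. After episode $t$, every copy receives its exact critic $Q^{\pi_t}_{t,k}(s,\cdot)/H$.

**Corollary 2 (Global Optimality in Quadric MDPs).** *For every Markov policy $\pi$,*
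$$\mathbb E\sum_{t=1}^T\big(J_t(\pi)-J_t(\pi_t)\big)\le CH^2L^3\sqrt{T\log(dT)}.$$

*Proof.* By the Bellman equation, each scaled critic $Q$ is a quadric with values in $[0,1]$ on $\mathbb B$. Its quadratic part is $\frac12(Q(a)+Q(-a))-Q(0)$ and its linear part is $\frac12(Q(a)-Q(-a))$, so it satisfies (1).

The critic at step $k$ depends only on the policy at later steps. By backward induction on $k$, the entire sequence of critics at step $k$ is a function of the randomness of the copies at later steps. Theorem 1 thus applies to each copy conditionally on that randomness. The failure event adds at most $1$ to its expected scaled regret.

The performance difference lemma (Kakade and Langford 2002) gives
$$J_t(\pi)-J_t(\pi_t)=\sum_{k=1}^H\mathbb E_{(s_k,a_k)\sim\pi}\big[Q^{\pi_t}_{t,k}(s_k,a_k)-V^{\pi_t}_{t,k}(s_k)\big].$$
The law of $(s_k,a_k)$ does not depend on $t$. As in Even-Dar, Kakade and Mansour (2009), we sum over $t$ inside the expectation and apply the regret bound of each copy with the fixed comparator $a_k$. ∎

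## 5 Conclusions

This paper showed that a Gaussian actor can match the globally best action for any oblivious sequence of quadric critics, with nearly optimal regret, near-linear memory and three gradients per step. The covariance makes the objective nearly concave along regular paths, and the mean update earns enough to pay for its own movement.

The results have three limitations. The guarantee is for MGPG and not for the original GPG update. The critics must be independent of the randomness of the actor they train, which holds in Corollary 2 but can fail for a critic fitted to on-policy data. Finally, the constants and logarithmic factors are large, and we have not evaluated the method empirically.

## References

- Allen-Zhu, Z., and Li, Y. 2017. Follow the compressed leader: faster online learning of eigenvectors and faster MMWU. *ICML*.
- Ben-Tal, A.; Hazan, E.; Koren, T.; and Mannor, S. 2015. Oracle-based robust optimization via online learning. *Operations Research*.
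- Beygelzimer, A.; Hazan, E.; Kale, S.; and Luo, H. 2015. Online gradient boosting. *NIPS*.
- Carmon, Y.; Duchi, J.; Sidford, A.; and Tian, K. 2019. A rank-1 sketch for matrix multiplicative weights. *COLT*.
- Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
- Chatterji, N.; Pacchiano, A.; and Bartlett, P. 2019. Online learning with kernel losses. *ICML*.
- Ciosek, K., and Whiteson, S. 2018. Expected policy gradients. *AAAI*. arXiv:1706.05374.
- Cutkosky, A. 2020. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*.
- Even-Dar, E.; Kakade, S.; and Mansour, Y. 2009. Online Markov decision processes. *Mathematics of Operations Research*.
- Garber, D. 2019. On the regret minimization of nonconvex online gradient ascent for online PCA. *COLT*.
- Ho-Nguyen, N., and Kılınç-Karzan, F. 2017. A second-order cone based approach for solving the trust-region subproblem and its variants. *SIAM Journal on Optimization*.
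- Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.
- *Linear regret for Oja's algorithm under oblivious rank-one rewards*. 2026. arXiv:2612.14446.
- Nazarov, F.; Polterovich, L.; and Sodin, M. 2005. Sign and area in nodal geometry of Laplace eigenfunctions. *American Journal of Mathematics*.
- *Nearly optimal online PCA with linear memory*. 2026. arXiv:2612.21107.
- Nesterov, Y. 2003. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper.
- Oja, E. 1982. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*.
- Silver, D.; Lever, G.; Heess, N.; Degris, T.; Wierstra, D.; and Riedmiller, M. 2014. Deterministic policy gradient algorithms. *ICML*.
- Sutter, D.; Berta, M.; and Tomamichel, M. 2017. Multivariate trace inequalities. *Communications in Mathematical Physics*.
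- Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Vovk, V.; Takemura, A.; and Shafer, G. 2005. Defensive forecasting. *AISTATS*.
- Wang, J., and Xia, Y. 2017. A linear-time algorithm for the trust region subproblem based on hidden convexity. *Optimization Letters*.
- Warmuth, M., and Kuzmin, D. 2012. Online variance minimization. *Machine Learning*.
- Zhang, L.; Lu, S.; and Zhou, Z.-H. 2018. Adaptive online learning in dynamic environments. *NeurIPS*.
- Zhang, Z.; Cutkosky, A.; and Paschalidis, I. 2023. Unconstrained dynamic regret via sparse coding. *NeurIPS*.
- Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Supplement

We first prove Lemmas 1–3 and then analyse the subsampled version of MGPG.

### Proof of Lemma 1

(a) Set $y_I=\bar v_I$ and $y_J=\bar v_J-\bar v_{J'}$, where $J'$ is the parent of $J$. The sums telescope to $v_t$. If $J'$ has halves $J_1,J_2$, then $\operatorname{Var}_{J'}(v)\ge\frac12(|y_{J_1}|^2+|y_{J_2}|^2)$. Summing over $J'$ proves the claim.

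(b) Let $a_{J,k}^2$ be the sum of $|y_{J'}|^2$ over the descendants $J'$ that lie $k$ generations below $J$. On $J$, the sequence $v$ is a constant plus one function for each generation $k\ge1$, whose root mean square is $2^{-k/2}a_{J,k}$. Hence $\operatorname{Var}_J(v)^{1/2}\le\sum_k2^{-k/2}a_{J,k}$. For each $k$ we have $\sum_Ja_{J,k}^2\le|y|_\circ^2$. Minkowski's inequality gives
$$\mathcal E_I(v)^{1/2}\le\sum_{k\ge1}2^{-k/2}|y|_\circ=(1+\sqrt2)|y|_\circ\le\sqrt6\,|y|_\circ.$$

(c) With the representation from (a), $\sum_tr_t^\top v_t=\sum_Jy_J^\top\sum_{t\in J}r_t$. Apply Cauchy–Schwarz.

(d) The identity follows by expanding the squares in $\|r\|_*^2$, since each $t$ lies in $\ell+1$ intervals. For the inequality, note that for $i<t$ there is a unique right half $J\ni t$ whose left sibling $J^-$ contains $i$. The number of intervals containing both $i$ and $t$ is the depth $k_J\le\ell$ of $J$ below $I$. Thus $Kr$ is represented by $y_J=k_J\sum_{i\in J^-}r_i$ on right halves and $y_J=0$ elsewhere. This family has $|y|_\circ^2\le\ell^2\|r\|_*^2$, and (b) completes the proof. ∎

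### Proof of Lemma 2

Let $\alpha_t=(Kr)_t$ and $\tilde\alpha_t=(K\tilde r)_t$, both known before round $t$. Choose $p_t$ and a forecast $\theta_t$ as follows.

- If $\alpha_t\ge0$, take $p_t=1$ and $\theta_t=B$.
- If $\alpha_t<0$ and $\tilde\alpha_t\le0$, take $p_t=0$ and $\theta_t=-B$.
- If $\alpha_t<0<\tilde\alpha_t$, take $\theta_t=0$ and the $p_t$ solving $p_t\alpha_t+(1-p_t)\tilde\alpha_t=0$.

Define
$$s_t=p_t\theta_t,\quad\tilde s_t=-(1-p_t)\theta_t,\quad r_t=p_t(e_t-\theta_t),\quad\tilde r_t=(1-p_t)(e_t-\theta_t).$$
The two decompositions hold and $s_t,\tilde s_t\ge0$. In each of the three cases,
$$\alpha_tr_t+\tilde\alpha_t\tilde r_t=\big(p_t\alpha_t+(1-p_t)\tilde\alpha_t\big)(e_t-\theta_t)\le0.$$
By the identity in Lemma 1(d),
$$\|r\|_*^2+\|\tilde r\|_*^2\le(\ell+1)\sum_t(r_t^2+\tilde r_t^2)\le4B^2n(\ell+1).\qquad∎$$

### Proof of Lemma 3

Rescale so that $B=1$, and number the rounds $1,\dots,n$. Let $\kappa=\log(2D)$, $\rho=\sqrt{\kappa/n}$ and $\theta=2\sqrt{n\kappa}$. Let $\lambda$ be the top eigenvalue of $\sum_tG_t$, with real unit eigenvector $u$. For $z=x+iy$, define
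$$\Pi(z)=(\mathrm{Id}+zG_n)\cdots(\mathrm{Id}+zG_1),\qquad F(z)=u^\top\Pi(z)u\;e^{nz^2/2+(\theta-\lambda)z}.$$
Call a point of the sampling half-disc *good* if $\log|F(z)|\ge\kappa/2$.

*A good step size succeeds with probability at least $1/12$.* Almost surely $z$ is not real, so no iterate vanishes. Let $\Gamma$ be the total gain of the run. We have
$$\frac{|w_{t+1}|^2}{|w_t|^2}\le1+2x\frac{w_t^*G_tw_t}{|w_t|^2}+|z|^2,\qquad\text{so}\qquad\log\frac{|w_{n+1}|}{|w_1|}\le x\Gamma+\frac{n|z|^2}2.$$
Let $\xi$ be a unit top right singular vector of $\Pi(z)$. Over the random signs, $\mathbb E|\xi^*w_1|^2=1$ and $\mathbb E|\xi^*w_1|^4\le3$. By the Paley–Zygmund inequality, $|\xi^*w_1|^2\ge1/2$ with probability at least $1/12$. In that case, if $z$ is good,
$$\log\frac{|w_{n+1}|}{|w_1|}\ge\log\|\Pi(z)\|-\frac\kappa2\ge(\lambda-\theta)x-\frac{n(x^2-y^2)}2.$$
Comparing the two bounds and using $0<x<2\rho$ gives $\Gamma\ge\lambda-\theta-nx\ge\lambda-4\sqrt{n\kappa}$.

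*Good step sizes are common.* The function $F$ is entire, with $F(0)=1$ and $F'(0)=\theta$. For $x\ge0$ we have $\|\mathrm{Id}+zG_t\|^2\le1+2x+|z|^2$. Together with $|\lambda|\le n$, this gives
$$\log|F(z)|\le(2n+\theta)x+nx^2. \tag{15}$$
In particular, $|F|\le1$ on the imaginary axis. Let $U=\max(0,\log|F|)$ on the right half-plane and $U=0$ elsewhere. Then $U$ is continuous and subharmonic on $\mathbb C$. Its maximum $M(r)$ over $|z|\le r$ is attained on $|z|=r$.

In the half-disc of radius $\rho$, the semicircle has harmonic measure $\frac4\pi\arctan(x/\rho)$ at the real point $x$. Hence $\log|F(x)|\le M(\rho)\frac4\pi\arctan(x/\rho)$. Dividing by $x$ and letting $x\downarrow0$ shows that $M(\rho)\ge\pi\theta\rho/4\ge\kappa$. On the other hand, (15) gives $M(2\rho)\le4\sqrt{n\kappa}+8\kappa\le13\sqrt n\,\kappa$.

Let $k=L+8$ and $r_j=\rho(1+j/k)$. Since $\log_2(13\sqrt n)\le k/2$, at least $k/2$ indices $j\in\{0,\dots,k-1\}$ satisfy $M(r_{j+1})\le2M(r_j)$. Keep at least $k/4$ of these with the same parity. For each, take the open disc of radius $\rho/k$ centred at a maximiser of $U$ on $|z|=r_j$. These discs are disjoint and lie in $|z|<2\rho$.

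On the $j$-th disc, $U$ is at most $2M(r_j)$ and has average at least $M(r_j)$. Therefore $U\ge M(r_j)/2\ge\kappa/2$ on at least a third of the disc. Such points lie in the right half-plane, so they are good. The probability of drawing a good step size is thus at least
$$\frac k4\cdot\frac{\pi(\rho/k)^2}3\cdot\frac1{2\pi\rho^2}=\frac1{24k}.$$

Each run therefore succeeds with probability at least $1/(288k)$. All $m$ runs fail with probability at most $e^{-m/(288k)}\le\delta/T$, and the Hedge bound gives the second claim. ∎

### Three Gradients per Round

Call each of the $Lm$ runs and each of the $L$ means a *client*, and let $N=L(m+1)$. In each round, a client needs $A_t$ applied to one vector, possibly complex, that is known before the feedback. Draw a client $j_t$ uniformly and independently of everything else. Let client $j$ use
$$\hat A_{t,j}=N\,\mathbf 1\{j=j_t\}\,A_t$$
in place of $A_t$. This takes one gradient evaluation for $b_t$ and at most two more.

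Set $\hat g_t^0=0$ and modify level $\ell$ as follows.

- Run $j$ receives $\hat G_{t,j}=\Phi_t^\top(\hat A_{t,j}-\hat g_t^{\ell-1}\mathrm{Id})\Phi_t$, and Hedge receives the gain of the run on this matrix.
- The first gate receives the Hedge average $\hat e_t$ of these gains. The second receives $\hat e_t'=\hat g_t^{\ell-1}+p_t\hat e_t$. Set $\hat g_t^\ell=p_t'\hat e_t'$.
- The mean $\mu=\mu_t^\ell$, as client $j$, uses $\hat h_t=2\hat A_{t,j}\mu+b_t-2\hat g_t^\ell\mu$. It reports $\mu^\top\hat A_{t,j}\mu+b_t^\top\mu+(1-|\mu|^2)\hat g_t^\ell$ to the final Hedge.

Take $B=2N$, multiply $R_\ell$ by $CN$, and rescale $\Lambda_\ell$ and $\eta_\ell$ accordingly. By induction on $\ell$, $|\hat g_t^\ell|\le N$, and the expectation of $\hat g_t^\ell$ over $j_t$ is $\operatorname{tr}(A_tX_t^\ell)$.

We use the matrix Azuma inequality (Tropp 2012, Theorem 7.1). For $n$ symmetric $D\times D$ martingale differences of norm at most $B$, the norm of the sum exceeds $x$ with probability at most $2De^{-x^2/(8nB^2)}$. It covers scalars, and it covers vectors by symmetric dilation. We apply it to $O(NT)$ sums, each over a dyadic interval $J$ and with increments of norm $O(N)$. With probability at least $1-\delta$, each of these sums has norm at most $CN\sqrt{|J|\iota}$.

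For the covariance, condition on all the $j_t$ and on the lower levels. The runs at level $\ell$ are then independent and face fixed sequences. By the first claim of Lemma 3, with probability at least $1-\delta/T$ some run $j$ gains at least $\lambda_{\max}(\sum_t\hat G_{t,j})-CN\sqrt{n\iota}$. The Hedge bound and the Azuma bound for $\sum_t\Phi_t^\top(\hat A_{t,j}-A_t)\Phi_t$ then give
$$\sum_t\hat e_t\ge\lambda_{\max}\Big(\sum_t\Phi_t^\top(A_t-\hat g_t^{\ell-1}\mathrm{Id})\Phi_t\Big)-R_\ell.$$
The proof of Theorem 2 uses the algorithm only through this inequality, recursion (3) and Lemma 2. Hence (5) and (6) hold with the true $A_t$ and with $\hat g$ in place of $g$.

For the mean, define $q_t$ and its gradient $h_t$ using $\hat g_t$. Then (12) and (14) are unchanged. Inequality (13) holds for $\hat h_t$ with its last term multiplied by $N^2$, and that term is at most $CN\sqrt n$. Three kinds of error remain.

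1. By Lemma 1(c), $\sum_{t\in I}(h_t-\hat h_t)^\top u_t\le\|h-\hat h\|_*\sqrt{1+2\mathcal E_I(u)}$. The Azuma bounds on the subintervals of $I$ give $\|h-\hat h\|_*\le CN\sqrt{nL\iota}$.
2. The sum $\sum_{t\in I}(h_t-\hat h_t)^\top\mu_t$ is a martingale sum, of absolute value at most $CN\sqrt{n\iota}$.
3. At each level, $q_t(\mu_t)$ and the reported value differ from the true value by martingale differences. So does the Hedge average of the reported values from $V_t$. Over the whole horizon, each of these contributes at most $CN\sqrt{T\iota}$.

Summing over intervals and choosing the level as before gives (4) multiplied by $CN$, with probability at least $1-2\delta$. Since $N=O(L^2\log(T/\delta))$, replacing $\delta$ by $\delta/2$ completes the proof of Theorem 1. ∎
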